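# IMPROVING ON GAUSSIAN FUNCTIONAL PRINCIPAL COMPONENTS WHATEVER THE EIGENFUNCTIONS: A SHARP SECOND-ORDER CRITERION

Claude

*Autonomous unpublished manuscript*

Asymptotic expansions indicate that a roughness penalty reduces the mean square error of functional principal components analysis (PCA) by an amount of order $n^{-2}$, provided the eigenfunctions are suitably arranged by roughness. We determine when an improvement of this order is possible with no condition on the eigenfunctions. The data are $n$ fully observed Gaussian curves with known mean and strictly positive-definite covariance. The target is an eigenfunction, or a finite-dimensional principal subspace, whose eigenvalues are separated from the others. Call an estimator *safe* if, for fixed eigenvalues, its error exceeds that of PCA by at most $o(n^{-2})$ uniformly over the eigenfunctions.

It is shown that some safe estimator gains at order $n^{-2}$ for every system of eigenfunctions if and only if the variance left unexplained by $N$ components decays no faster than geometrically in $N$. When this holds, one explicit estimator succeeds without knowing the eigenvalues. When it fails, every safe estimator gains only on a meagre set. Under the same condition, and with known eigenvalues, we bound the gain that can safely be guaranteed for eigenfunctions close to a given finite-dimensional space. The upper and lower bounds agree up to constants for polynomially decaying eigenvalues.

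*Key words and phrases.* Functional data analysis, PCA, roughness penalty, second-order admissibility, smoothing, Stein effect.

## 1. Introduction

Consider a sample of continuously observed curves $X_1(t),\dots,X_n(t)$, from which some principal component weight functions are to be estimated. The obvious estimates are the eigenfunctions of the sample covariance. Rice and Silverman (1991) and Silverman (1996) proposed smoothed versions, and Pezzulli and Silverman (1993) and Silverman (1996, Section 6) asked whether these are more accurate. In their expansions the ideal smoothing parameter is of order $n^{-1}$ and the change in mean square error is of order $n^{-2}$. Whether the change is favourable depends on the roughness of all the unknown eigenfunctions.

This leaves open whether some condition on the eigenfunctions is unavoidable. Must a method that gains for some eigenfunctions lose for others? We answer this for Gaussian data, at order $n^{-2}$, with arbitrary estimators allowed. Let $T_N$ be the proportion of variance not explained by the first $N$ population components. An improvement for every system of eigenfunctions, in the sense made precise in Section 3, is possible exactly when

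$$\liminf_{N\to\infty}T_N^{1/N}>0. \tag{1}$$

Thus there is a second-order Stein effect for polynomially or geometrically decaying eigenvalues. There is none for the eigenvalues of the squared exponential covariance on an interval, although that covariance has infinite rank.

The geometric rate arises from a comparison of two quantities. Averaged over rotations of the first $2N$ eigenfunctions, with a small perturbation of the others, the gain of any estimator is at most of order $T_N^2n^{-2}$. On the other hand, a small neighbourhood of a given system of eigenfunctions occupies a geometrically small fraction of those rotations.

Rigorous large-sample theory for Silverman's estimator was given by Qi and Zhao (2011) and Lakraj and Ruymgaart (2017). First-order optimality in PCA is treated by Koltchinskii, Löffler and Nickl (2020) and Wahl (2021, 2022), and for discretely observed curves by Yan and Yao (2026). Our necessity proof shares with Wahl's work the use of smooth priors on the rotation group, but it has to resolve the second-order term.

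James–Stein estimators of eigenvectors have been developed by Shkolnik (2021), Goldberg and Kercheval (2023) and Seong, Hong and Jung (2026). They concern spiked models of growing dimension, in which PCA is inconsistent, and the improvement is strict when the shrinkage target is informative. The link between improved estimation and differential inequalities goes back to Stein (1956) and Brown (1971). For its second-order form in finite dimensions, see Ghosh and Sinha (1981), Levit (1985) and Hartigan (2012). In our problem the parameter ranges over an infinite-dimensional group, and (1) takes the place of a condition on the dimension.

Section 2 contains notation and background, and the theorems are stated in Section 3. In Section 4 we find the effect of a small correction to PCA. Sufficiency of (1) is proved in Section 5 and necessity in Section 6. The size of the gain is studied in Section 7, and some examples are given in Section 8.

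## 2. Notation and background

We work in the space $L^2$ of a bounded interval, with inner product $(f,g)$. The operator $f\otimes g$ maps $h$ to $(g,h)f$. For operators, $\|\cdot\|$ is the operator norm, and $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle$ are the Hilbert–Schmidt norm and inner product.

A *frame* is a complete orthonormal sequence $\gamma=(\gamma_1,\gamma_2,\dots)$. The set $\mathcal F$ of frames is given the topology of convergence of each member. It is a $G_\delta$ subset of $(L^2)^{\mathbb N}$, and hence a Polish space. Two assumptions are made throughout.

1. The curves are independent and Gaussian, with mean zero and covariance $\Gamma=\sum_j\lambda_j\gamma_j\otimes\gamma_j$, where $\gamma\in\mathcal F$ and $\lambda_1\ge\lambda_2\ge\dots>0$. We choose units so that $\sum\lambda_j=1$. The estimators we construct do not depend on the units.
2. The target is $P=\sum_{i\in J}\gamma_i\otimes\gamma_i$, where $J$ is a set of $m$ indices with largest member $k$, and
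$$\eta=\min\{|\lambda_i-\lambda_j|:i\in J,\ j\notin J\}>0.$$

The case $J=\{k\}$ gives the $k$th eigenfunction, and $J=\{1,\dots,k\}$ gives the leading subspace. In sums over $i,j$ it is understood that $i\in J$ and $j\notin J$. Unless otherwise stated, constants depend only on $J$ and the spectrum $(\lambda_j)$. Put

$$T_N=\sum_{j>N}\lambda_j,\qquad a_{ij}=\frac{\lambda_i\lambda_j}{(\lambda_i-\lambda_j)^2},\qquad A_{ij}=\gamma_j\otimes\gamma_i-\gamma_i\otimes\gamma_j .$$

Let $L_{ij}$ denote differentiation of a function of the frame along the rotation $\exp(tA_{ij})$. Thus $L_{ij}\gamma_i=\gamma_j$ and $L_{ij}\gamma_j=-\gamma_i$, and the other eigenfunctions are fixed.

Write $S=n^{-1}\sum_l X_l\otimes X_l$ and $\hat\Gamma=S/\operatorname{tr}S$. The PCA estimate $\hat P$ is the projection on the eigenfunctions of $S$ with indices in $J$, ties being broken in any measurable way. Let $\Delta=\|S-\Gamma\|+|\operatorname{tr}S-1|$. Then $\|\hat\Gamma-\Gamma\|\le\Delta$, and $E\Delta^p=O(n^{-p/2})$ for each $p\geq1$.

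The standard perturbation expansion [Kato (1966); Dauxois, Pousse and Romain (1982)] gives

$$\|\hat P-P\|_2+\|Z\|_2\le C\Delta,\qquad \|\hat P-P-Z-Z^*\|_2\le C\Delta^2, \tag{2}$$

where $Z=\sum_{i,j}\zeta_{ij}\gamma_j\otimes\gamma_i$ and $\zeta_{ij}=(\gamma_j,S\gamma_i)/(\lambda_i-\lambda_j)$. (These bounds are trivial when $\Delta$ is bounded away from zero.) The $\zeta_{ij}$ are uncorrelated, with mean zero and variances $a_{ij}/n$.

For the roughness form $[f,g]=\int f''g''$, the condition of Pezzulli and Silverman (1993) for smoothing to help in estimating $\gamma_k$ is

$$\sum_{j\ne k}\frac{\lambda_j\{[\gamma_j,\gamma_j]-[\gamma_k,\gamma_k]\}}{(\lambda_k-\lambda_j)^3}>0. \tag{3}$$

The sum can have either sign. The criterion of Silverman (1996) has a further term, which comes from the length of his unnormalized estimate. We shall measure errors of direction only.

## 3. Statement of the theorems

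An *estimator* $\tilde P$ is a sequence, indexed by $n$, of Borel functions of the data whose values are orthogonal projections of rank $m$. The loss is $\frac12\|\tilde P-P\|_2^2=m-\langle\tilde P,P\rangle$. For one eigenfunction this is the squared sine of the angle of error. Define the *gain* over PCA by

$$G_n(\gamma)=n^2E\langle\tilde P-\hat P,P\rangle,\qquad G(\gamma)=\liminf_{n\to\infty}G_n(\gamma).$$

The risk of PCA is asymptotically $n^{-1}\sum a_{ij}$. Following Hodges and Lehmann (1970), one may therefore think of $G/\sum a_{ij}$ as a number of additional curves.

The estimator is *safe* for a given spectrum if

$$\liminf_{n\to\infty}\ \inf_{\gamma\in\mathcal F}G_n(\gamma)\ge0 .$$

The uniformity excludes estimators of Hodges type, whose losses occur at frames that move with $n$.

**THEOREM 1.** *There is an estimator, depending on $J$ but not on the spectrum, that is safe for every spectrum satisfying Assumptions 1 and 2. If the spectrum also satisfies (1), there is a continuous, strictly positive function $g_*$ on $\mathcal F$ such that this estimator has*

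$$G_n(\gamma)\ge g_*(\gamma)-o(1)\qquad\text{uniformly in }\gamma\in\mathcal F .$$

**THEOREM 2.** *Suppose that Assumptions 1 and 2 hold and that (1) fails. Then for every safe estimator, even one that uses the true spectrum, the set $\{\gamma:G(\gamma)>0\}$ is meagre. In particular $G=0$ on a dense set of frames.*

To describe what is gained for smooth eigenfunctions, let $\mathcal E$ be a finite-dimensional subspace, such as a space of trigonometric polynomials, and put

$$\mathcal F(\mathcal E,s)=\Big\{\gamma\in\mathcal F:\sum_{i\in J}\operatorname{dist}(\gamma_i,\mathcal E)^2\le s\Big\}.$$

**THEOREM 3.** *Suppose that Assumptions 1 and 2 and condition (1) hold. There are positive constants $s_0,c,C$ with the following property. Whenever $p=\dim\mathcal E\ge2k$ and $0<s\le s_0$, some safe estimator, which may depend on $\mathcal E$, $s$ and the spectrum, has $G>0$ throughout $\mathcal F$ and*

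$$\liminf_{n\to\infty}\ \inf_{\mathcal F(\mathcal E,s)}G_n\ \ge\ c\,T_{40p}^2/s. \tag{4}$$

*For every safe estimator the left side of (4) is at most $C\,T_{\lfloor p/2\rfloor}^2/s$.*

**REMARKS.** The criterion (1) is the same for every target. Apart from the gap $\eta$, no regularity of the eigenvalues is assumed, and multiple eigenvalues are allowed. The results concern the term of order $n^{-2}$ in the risk, and do not assert domination at a fixed sample size.

## 4. The effect of a small correction

### 4.1. *Regular corrections*

Let $\mathcal C$ be the convex set of nonnegative operators of unit trace, with the operator norm. We regard $\lambda_j$, $\eta$ and $P$ as functions on $\mathcal C$.

A *correction* is an operator-valued function $b$ on $\mathcal C$ with $b=(I-P)bP$ where $\eta>0$, and $b=0$ where $\eta=0$. Its coordinates are $b_{ij}=(\gamma_j,b(\Gamma)\gamma_i)$. With $\hat b=b(\hat\Gamma)$, the corrected estimate is

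$$\tilde P=\exp\{(\hat b-\hat b^*)/n\}\,\hat P\,\exp\{-(\hat b-\hat b^*)/n\}. \tag{5}$$

For an orthogonal operator $U$, put $b^U(\Gamma)=U^*b(U\Gamma U^*)U$. We call $b$ *regular with constant* $B\ge1$ if there are linear maps $D(\Gamma)$, from bounded operators to Hilbert–Schmidt operators, such that

$$\|b^U(\Gamma)-b(\Gamma)-D(\Gamma)[U-I]\|_2\le B\|U-I\|^2$$

for all $U$ and $\Gamma$, and if $b$ and $D$ are bounded by $B$ and Lipschitz on $\mathcal C$ with constant $B$.

**LEMMA 1.** *If $b$ is regular with constant $B$, the estimate (5) satisfies $\sup_{\mathcal F}|G_n-g(b)|\le CB^3n^{-1/2}$, where*

$$g(b)=-2\sum_{i,j}a_{ij}L_{ij}b_{ij}-\sum_{i,j}b_{ij}^2. \tag{6}$$

PROOF. Expanding (5) gives

$$\tilde P-\hat P=n^{-1}(\hat b+\hat b^*)+n^{-2}(\hat b\hat b^*-\hat b^*\hat b)+O(B^3n^{-3}).$$

Since $\langle\hat b\hat b^*-\hat b^*\hat b,\hat P\rangle=-\|\hat b\|_2^2$, it follows from (2) that

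$$G_n=2nE\langle\hat b,P\rangle-\|b(\Gamma)\|_2^2+O(B^3n^{-1/2}). \tag{7}$$

Introduce the reflections $R=2P-I$ and $\hat R=2\hat P-I$, and let $U=R\hat R$. Applying $R$ to the curves preserves their distribution, and $R\hat\Gamma R=U\hat\Gamma U^*$. Also $U^*PU=\hat RP\hat R$, and conjugation by $\hat R$ changes the sign of $b^U(\hat\Gamma)$. Hence

$$E\langle\hat b,P\rangle=E\langle b^U(\hat\Gamma),\hat RP\hat R\rangle=-E\langle b^U(\hat\Gamma),P\rangle .$$

Both $\hat b$ and $b^U(\hat\Gamma)$ are orthogonal to $\hat P$, so

$$2E\langle\hat b,P\rangle=E\langle b^U(\hat\Gamma)-b(\hat\Gamma),\hat P-P\rangle .$$

By (2), $U-I=2R(\hat P-P)=-2(Z-Z^*)+O(\Delta^2)$. Regularity now gives

$$2E\langle\hat b,P\rangle=-2E\langle D(\Gamma)[Z-Z^*],Z+Z^*\rangle+O(Bn^{-3/2}).$$

We have $Z-Z^*=\sum\zeta_{ij}A_{ij}$, and

$$\langle D(\Gamma)[A_{ij}],\gamma_j\otimes\gamma_i+\gamma_i\otimes\gamma_j\rangle=L_{ij}b_{ij}.$$

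The main term is therefore $-2n^{-1}\sum a_{ij}L_{ij}b_{ij}$. Substitution in (7) completes the proof. □

Formally, Silverman's method with smoothing parameter $c/n$ has $b_{kj}=-c\lambda_k[\gamma_j,\gamma_k]/(\lambda_k-\lambda_j)$. The first term of (6) is then $2c\lambda_k^2$ times the sum in (3).

### 4.2. *A differential inequality*

The functional $g$ is concave and $g(0)=0$. Hence, if nonnegative weights $w_v$ depend only on the eigenvalues and have sum at most 1, then

$$g\Big(\sum w_vb_v\Big)\ge\sum w_v\,g(b_v). \tag{8}$$

We shall specify a correction through a *field* $F=(F_{ij})$, by setting $b_{ij}=\eta^2F_{ij}/a_{ij}$. Since $\eta\le\lambda_i$ and $|\lambda_i-\lambda_j|\le1$, we have $|b_{ij}|\le\eta|F_{ij}|/\lambda_j$. Writing $\operatorname{div}F=\sum_{i,j}L_{ij}F_{ij}$, we obtain

$$g(b)\ge\eta^2\Big\{-2\operatorname{div}F-\sum_{i,j}F_{ij}^2/\lambda_j^2\Big\}. \tag{9}$$

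## 5. Proof of Theorem 1

### 5.1. *General structure*

Fix any unit function $e$, for example a constant, and put

$$x_j=(\gamma_j,e),\qquad y_N=\sum_{j\le N}x_j^2 .$$

For every frame, $y_N$ increases to 1. For $M\ge4N$ we construct a field that gains when $y_N$ is close to 1. Its divergence has the wrong sign only where $y_M$ is close to 1, and there by an amount geometrically small in $M$. That loss is covered by further fields, in which $M$ takes the role of $N$. Condition (1) allows this to continue indefinitely.

### 5.2. *The basic field*

Fix $0<\theta\le\frac12$, and let $\varepsilon=\theta^9/10$ and $\delta=\varepsilon^{16}/4$. We need two smooth nondecreasing functions on $[0,1]$.

The first is $\kappa=\sigma^2$, where $\sigma=0$ on $[0,1-\delta]$, $\sigma=1$ on $[1-\delta/2,1]$ and $0\le\sigma'\le4/\delta$. The second is

$$\omega(t)=\exp\Big\{-\int_t^1\frac{\xi(u)}{16(1-u)}\,du\Big\},$$

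where $\xi$ is smooth, $0\le\xi\le1$, $\xi=1$ on $[0,1-2\delta]$ and $\xi=0$ on $[1-\delta,1]$. Thus $\omega=1$ on $[1-\delta,1]$, $\omega\le\varepsilon$ on $[0,\frac12]$, and $(1-t)\omega'(t)\le\omega(t)/16$.

Let $N\ge k$, $M\ge4N$ and $h=(64/M)^2$. For $0\le y\le\bar y\le1$ write $z=\bar y-y$ and $t=y/\bar y$, and define

$$\phi=\kappa(\bar y)\,\frac{\kappa(y)+h}{\kappa(\bar y)+h}\,\omega(t)^M,\qquad \psi=(M-N)\phi-2z\frac{\partial\phi}{\partial y}.$$

Both functions are zero for $\bar y\le1-\delta$. Since $\kappa(y)>0$ implies $\omega(t)=1$,

$$\kappa(y)\le\phi\le\kappa(y)+h,\qquad \phi\le\kappa(\bar y)\omega(t)^M\le1. \tag{10}$$

We have $\kappa'/(\kappa+h)\le\sigma'h^{-1/2}$, and $z\le\delta$ wherever $\kappa'(y)\ne0$. Therefore

$$0\le z\,\partial\phi/\partial y\le(4h^{-1/2}+M/16)\phi=M\phi/8,$$

and so

$$M\phi/2\le\psi\le M\phi. \tag{11}$$

Let $\phi_{NM}$ and $\psi_{NM}$ be the values at $y=y_N$, $\bar y=y_M$, and set

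$$F^{NM}_{ij}=\begin{cases}-\psi_{NM}\,x_ix_j,&j\le N,\\ N\phi_{NM}\,x_ix_j,&N<j\le M,\\ 0,&j>M.\end{cases}$$

**LEMMA 2.** *For every frame,*

$$-m^{-1}\operatorname{div}F^{NM}\ge\tfrac1{16}M\phi_{NM}-\tfrac5{16}M\varepsilon^M\kappa(y_M).$$

PROOF. Let $y_J=\sum_{i\in J}x_i^2$. We have $L_{ij}(x_ix_j)=x_j^2-x_i^2$.

For $j\le N$ the rotation fixes both $y$ and $\bar y$. These terms contribute $-\psi(my-Ny_J)$ to the divergence.

For $N<j\le M$ the rotation fixes $\bar y$, and $L_{ij}y=2x_ix_j$. These terms contribute

$$N\Big[\phi\{mz-(M-N)y_J\}+2y_Jz\frac{\partial\phi}{\partial y}\Big]=N(mz\phi-y_J\psi).$$

The terms in $y_J$ cancel, and by (11),

$$-m^{-1}\operatorname{div}F^{NM}=y\psi-Nz\phi\ge\tfrac14\bar yM\phi\,(3t-1).$$

Where $\phi>0$ we have $\frac12\le\bar y\le1$. The last expression is therefore at least $M\phi/16$ if $t\ge\frac12$, and at least $-M\phi/4$ otherwise. In the second case $\phi\le\varepsilon^M\kappa(\bar y)$ by (10). □

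### 5.3. *Combining the fields*

Let $d_N=\lambda_N-\lambda_{N+1}$ and $\tau_N=\theta^{4N}$. Summation by parts gives $\sum_{M\ge1}Md_M=1$ and $\sum_{M\ge N}Md_M\ge T_N$. For a truncation level $\ell$, define

$$u_{NM}=(d_M-\tau_NM^{-3})_+\quad\text{for }4N\le M\le\ell,$$

and $u_{NM}=0$ otherwise. Let

$$F=\sum_{N\ge k}\sum_Md_N^2\,\tau_N\,u_{NM}\,F^{NM},$$

and let $b_{\theta,\ell}$ be the correction belonging to the field $2^{-18}F$.

Its gain will be bounded in terms of

$$V_\theta(\gamma)=\sum_{N\ge k}d_N^2\tau_N^2\,\kappa(y_N).$$

This function is continuous and at most 1. It is strictly positive, because $y_N\to1$ and $d_N>0$ for infinitely many $N$.

Finally, let $r_{\theta,\ell}$ be the sum of $d_N^2\tau_N^2$ over those $N\ge k$ for which $\sum_MMu_{NM}<\tau_N/2$. It is at most 1 and does not depend on the frame.

**LEMMA 3.** *With $c_0=2^{-24}$, we have*

$$g(b_{\theta,\ell})\ge c_0\eta^2(V_\theta-4m\,r_{\theta,\ell})$$

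*for every frame. If $T_N\ge\theta^N$ for all $N$, then $r_{\theta,\ell}\to0$ as $\ell\to\infty$.*

PROOF. We omit the subscripts on $V$ and $r$, and take all sums over $N$ to have $N\ge k$. Put

$$W_N=\sum_MMu_{NM}\phi_{NM}\le1,\qquad W=\sum_Nd_N^2\tau_NW_N .$$

Since $\phi_{NM}\ge\kappa(y_N)$,

$$V\le2W+r. \tag{12}$$

*The divergence.* If $u_{NM}>0$ then $d_M>\theta^MM^{-3}$. Hence $u_{NM}\le d_M^2M^3\theta^{-M}$ in all cases. As $\sum d_N^2\tau_N\le1$, the weighted sum of the negative terms in Lemma 2 is, in absolute value, at most

$$\tfrac5{16}\sum_{M\ge4k}M^410^{-M}d_M^2\tau_M^2\kappa(y_M)\le V/64 .$$

By Lemma 2 and (12),

$$-m^{-1}\operatorname{div}F\ge W/16-V/64\ge W/32-r/64. \tag{13}$$

*The quadratic term.* Write $F_{ij}=x_ix_j(f_j^+-f_j^-)$, where $f_j^-\ge0$ collects the terms with $j\le N$ and $f_j^+\ge0$ those with $N<j\le M$. By (11),

$$f_j^-\le\sum_{N\ge j}d_N^2\tau_NW_N\le\min(W,\lambda_j^2),$$

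so that $(f_j^-/\lambda_j)^2\le W$. Next,

$$f_j^+/\lambda_j\le\sum_NNd_N^2\tau_Nq_N,\qquad\text{where }q_N=\lambda_j^{-1}\sum_{M\ge j}u_{NM}\phi_{NM}.$$

The weights $u_{NM}/\lambda_j$, $M\ge j$, have sum at most 1. By (10), $\phi_{NM}^2\le\kappa(y_N)+4096M^{-2}\phi_{NM}$. Also $\lambda_j\ge d_M>\tau_NM^{-3}$ for every nonzero term. Jensen's inequality therefore gives

$$q_N^2\le\kappa(y_N)+4096\,W_N/\tau_N .$$

Since $\sum N^2d_N^2\le1$, the Cauchy–Schwarz inequality yields $(f_j^+/\lambda_j)^2\le V+4096W$. Using $\sum_{i,j}x_i^2x_j^2\le1$ and (12), we conclude that

$$\sum_{i,j}F_{ij}^2/\lambda_j^2\le4098W+r. \tag{14}$$

*Conclusion.* Apply (9) to $cF$ with $c=2^{-18}$. By (13), (14) and then (12),

$$\eta^{-2}g(b_{\theta,\ell})\ge\frac{cW}{32}-cmr\Big(\frac1{32}+c\Big)\ge\frac c{64}(V-4mr).$$

If $T_N\ge\theta^N$ for all $N$, then for each fixed $N$,

$$\lim_{\ell\to\infty}\sum_MMu_{NM}\ge T_{4N}-\tau_N\sum_{M\ge4}M^{-2}\ge\tfrac23\tau_N .$$

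Hence $r\to0$ by dominated convergence. □

**LEMMA 4.** *The correction $b_{\theta,\ell}$ is regular, with a constant depending only on $\theta$, $\ell$ and $J$.*

PROOF. Let $P_N$ be the projection on the first $N$ eigenfunctions. Put $K=e\otimes e$, so that $y_N=\operatorname{tr}(P_NK)$, and write $\operatorname{ad}Y=\Gamma Y-Y\Gamma$. The correction is a finite sum of constant multiples of

$$\eta^2d_N^2u_{NM}\ \operatorname{ad}^2\Big[(I-P)\{N\phi_{NM}(P_M-P_N)-\psi_{NM}P_N\}(\Gamma^{-1}P_M)\,K\,(\Gamma^{-1}P)\Big]. \tag{15}$$

This defines it on all of $\mathcal C$, a term being zero where its scalar factor vanishes.

Consider the open set where that factor is positive. There $\lambda_M\ge d_M>\tau_NM^{-3}$. Represent each spectral operator in (15) by a resolvent integral, taken round the union of the discs centred at the relevant eigenvalues with radius half the relevant gap. This gives the following bounds, with constants depending only on $\theta$, $\ell$ and $J$:

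- $P_M$ and $\Gamma^{-1}P_M$ have bounded norms and bounded local Lipschitz constants;
- $P_N$ and $P$ have local Lipschitz constants $O(d_N^{-1})$ and $O(\eta^{-1})$;
- $\Gamma^{-1}P$ has norm at most $\eta^{-1}$ and local Lipschitz constant $O(\eta^{-2})$.

The eigenvalues are Lipschitz functions of $\Gamma$. Thus (15) is bounded, has a bounded local Lipschitz constant, and tends to zero at the boundary of the open set. Since $\mathcal C$ is convex, (15) is Lipschitz on $\mathcal C$.

The same argument applies to its first two derivatives with respect to $K$, as $K$ ranges over $\mathcal C$, because $\phi$ and $\psi$ are smooth. Passing from $b$ to $b^U$ replaces $K$ by $U^*KU$. Taylor's theorem now gives regularity, with $D(\Gamma)[A]$ the derivative in $K$ in the direction $A^*K+KA$. □

### 5.4. *Adapting to the eigenvalues*

For $v\ge1$ let $\theta_v=2^{-v}$, and define

$$z_{v\ell}=\min\Big\{1,\Big(\min_{1\le N\le\ell}T_N\theta_v^{-N}-1\Big)_+\Big\},\qquad b_\ell=\sum_{v\le\ell}2^{-v}z_{v\ell}\,b_{\theta_v,\ell}.$$

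On $\mathcal C$ we have $T_N=1-\sum_{j\le N}\lambda_j$, so $z_{v\ell}$ is a Lipschitz function of finitely many eigenvalues. By Lemma 4, $b_\ell$ is regular with a constant $B_\ell$ that does not depend on the true spectrum.

Choose $\ell=\ell_n\to\infty$ so slowly that $B_\ell^3n^{-1/2}\to0$. Our estimator is (5) with the correction $b_{\ell}$. Lemmas 1 and 3 and inequality (8) give, uniformly in $\gamma$,

$$G_n\ge c_0\eta^2\sum_{v\le\ell}2^{-v}z_{v\ell}\,(V_{\theta_v}-4m\,r_{\theta_v,\ell})-o(1).$$

As $\ell\to\infty$, $z_{v\ell}$ decreases to a limit $z_v$. If $z_v>0$ then $T_N\ge\theta_v^N$ for all $N$, and so $r_{\theta_v,\ell}\to0$. Thus $z_{v\ell}r_{\theta_v,\ell}\to0$ for every $v$. By dominated convergence, $G_n\ge g_*-o(1)$ uniformly, where

$$g_*=c_0\eta^2\sum_{v\ge1}2^{-v}z_vV_{\theta_v}.$$

The function $g_*$ is continuous and nonnegative, so the estimator is safe. Under (1), since every $T_N$ is positive, $z_v=1$ for all large $v$. Then $g_*>0$ everywhere, and Theorem 1 is proved. □

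## 6. Proof of Theorem 2

### 6.1. *The average gain of an arbitrary estimator*

In the manner of Blyth (1951), we compare an arbitrary estimator with PCA under priors for which PCA is nearly Bayes.

Fix a frame $\gamma^0$. For $U\in SO(M)$, let $\gamma^0U$ be the frame whose $j$th member is $\sum_{l\le M}U_{lj}\gamma^0_l$ for $j\le M$, and $\gamma_j^0$ for $j>M$. Smaller rotation groups are embedded in larger ones in the usual way. The derivative $L_{ij}$ corresponds to multiplying $U$ on the right by $\exp(t\Omega_{ij})$, where $\Omega_{ij}$ generates the rotations of the $(i,j)$ coordinate plane.

**LEMMA 5.** *Let $M\ge k$, and let $U$ have a smooth positive density $\pi$ with respect to Haar measure on $SO(M)$. Put $I_{ij}=\int(L_{ij}\pi)^2/\pi$. Then for every estimator and every $n$,*

$$E\,G_n(\gamma^0U)\le C\Big\{\sum_{i,j:\,j\le M}\lambda_j^2I_{ij}+nT_M+n^{-1}\Big\},$$

*where $C$ does not depend on $M$, $\pi$ or $\gamma^0$.*

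PROOF. Let $\bar P=E(P\mid X)$ be the posterior mean given the sample, and let $Q=\tilde P-\hat P$. The average gain is $n^2E\langle Q,\bar P\rangle$.

*Reduction to a commutator.* Decompose operators into blocks according to $\hat P$ and $I-\hat P$, and let $\bar P_{\rm off}$ be the off-diagonal part of $\bar P$. The two diagonal blocks of $Q$ are semidefinite, with traces $\mp\frac12\|Q\|_2^2$. Hence

$$\langle Q,\bar P\rangle\le-\tfrac12\|Q\|_2^2+\|\bar P-\hat P\|\,\|Q\|_2^2+\|Q\|_2\|\bar P_{\rm off}\|_2 .$$

If $\|\bar P-\hat P\|\le\frac14$, this is at most $\|\bar P_{\rm off}\|_2^2$. If also $\Delta\le\eta/4$, the eigenvalues of $S$ in the two blocks are at least $\eta/2$ apart, and so

$$\|\bar P_{\rm off}\|_2\le2\eta^{-1}\|S\bar P-\bar PS\|_2 .$$

By Jensen's inequality and (2), $E\|\bar P-\hat P\|^6\le CE\Delta^6=O(n^{-3})$. The two conditions therefore fail with probability $O(n^{-3})$. Since $\langle Q,\bar P\rangle\le m$ always,

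$$E\,G_n(\gamma^0U)\le Cn^2E\|S\bar P-\bar PS\|_2^2+Cn^{-1}. \tag{16}$$

*An exact identity.* We have

$$SP-PS=\sum_{i,j}(\gamma_j,S\gamma_i)A_{ij}.$$

As a function of $U$, the likelihood is proportional to

$$\Lambda=\exp\Big\{-\frac n2\sum_{l\le M}(\gamma_l,S\gamma_l)/\lambda_l\Big\}.$$

For $j\le M$ it follows that $L_{ij}\log\Lambda=n(\gamma_j,S\gamma_i)/w_{ij}$, where $w_{ij}=\lambda_i\lambda_j/(\lambda_i-\lambda_j)$.

A rotation in the plane of $\gamma_i$ and $\gamma_j$ leaves $A_{ij}$ unchanged, so $L_{ij}A_{ij}=0$. Integration by parts on $SO(M)$ therefore gives

$$E\{(\gamma_j,S\gamma_i)A_{ij}\mid X\}=-n^{-1}w_{ij}\,E\{(L_{ij}\log\pi)A_{ij}\mid X\}.$$

Thus $S\bar P-\bar PS$ is the posterior mean of

$$-n^{-1}\sum_{i,j:\,j\le M}w_{ij}(L_{ij}\log\pi)A_{ij}+\sum_{i,j:\,j>M}(\gamma_j,S\gamma_i)A_{ij}.$$

The $A_{ij}$ are mutually orthogonal with $\|A_{ij}\|_2^2=2$, and $E(\gamma_j,S\gamma_i)^2=\lambda_i\lambda_j/n$. By Jensen's inequality,

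$$E\|S\bar P-\bar PS\|_2^2\le2n^{-2}\sum_{i,j:\,j\le M}w_{ij}^2I_{ij}+2n^{-1}T_M .$$

Since $|w_{ij}|\le\lambda_j/\eta$, the result follows from (16). □

### 6.2. *Choice of the prior*

**LEMMA 6.** *Given $N\ge k$, $\rho>0$ and $n$, there are $M\geq 2N$ and independent random rotations $U_0$ and $U'$ with the following properties:*

(i) *$U_0$ is uniform on $SO(2N)$, and $U'$ takes values in $SO(M)$;*

(ii) *$E\|U'x-x\|^2\le\rho$ for every unit vector $x\in\mathbb R^{2N}$;*

(iii) *for every frame $\gamma^0$ and every estimator, $E\,G_n(\gamma^0U'U_0)\le C(T_N^2/\rho+n^{-1})$.*

PROOF. For $l\ge3$, give $SO(l)$ the bi-invariant metric in which the generators of the coordinate rotations are orthonormal. Let $f_t$ be the density at time $t$ of Brownian motion started at the identity. It is smooth, positive and invariant under conjugation, and the mean of the corresponding matrix is $\exp\{-(l-1)t/2\}I$.

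We use the inequality of Li and Yau (1986): on a compact manifold of dimension $n_0$ with nonnegative Ricci curvature, a positive solution of $\partial_tf=\frac12\nabla^2f$ satisfies

$$|\nabla f|^2/f^2-2\,\partial_tf/f\le n_0/t.$$

This applies to $SO(l)$, with $n_0=l(l-1)/2$. Multiplying by $f_t$ and integrating gives $\int|\nabla f_t|^2/f_t\le n_0/t$. The $n_0$ coordinate generators are conjugate to one another. Hence the Fisher information of $f_t$ in any direction conjugate to one of them is at most $1/t$.

Let $l_v=2^{v+1}N$ for $v\ge0$. Take $M=l_{v_0}$, with $v_0\ge1$ so large that $T_M\le n^{-2}$. For $1\le v\le v_0$ put

$$\mu_v=l_{v-1}\lambda_{l_{v-1}},\qquad \mu=\sum_v\mu_v,\qquad t_v=\frac{\rho\mu_v}{\mu\,l_v}.$$

Each $\mu_v$ is at most twice the sum of $\lambda_j$ over $l_{v-1}/2<j\le l_{v-1}$. Thus $\mu\le2T_N$.

Let the $U_v$ be independent, with density $f_{t_v}$ on $SO(l_v)$, and set $U'=U_{v_0}\cdots U_1$. The formula for the means gives $E\|U'x-x\|^2\le\sum l_vt_v=\rho$, which is (ii).

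The product $U=U'U_0$ has a smooth positive density $\pi$ on $SO(M)$, because $U_{v_0}$ has one. For $j\le2N$ we have $I_{ij}=0$, by the invariance of $U_0$.

Suppose that $l_{v-1}<j\le l_v$, and let $H=U_{v-1}\cdots U_0$. Multiplying $U$ on the right by $\exp(t\Omega_{ij})$ amounts to multiplying $U_v$ on the right by $\exp(tH\Omega_{ij}H^{-1})$. Condition on the other factors and integrate by parts in $U_v$. This shows that $L_{ij}\log\pi(U)$ is the conditional expectation, given $U$, of the derivative of $\log f_{t_v}$ at $U_v$ in the direction $H\Omega_{ij}H^{-1}$. Hence $I_{ij}\le1/t_v$, and

$$\sum_{i,j:\,j\le M}\lambda_j^2I_{ij}\le m\sum_v\frac{\mu_v^2}{l_{v-1}t_v}=\frac{2m\mu^2}\rho\le\frac{8mT_N^2}\rho .$$

Property (iii) now follows from Lemma 5. □

### 6.3. *Completion of the proof*

Suppose that an estimator is safe and that $\{G>0\}$ is not meagre. We shall deduce (1).

The curves can be written as jointly measurable functions of the frame and of standard normal scores, so each $G_n$ is a Borel function on $\mathcal F$. For some $c>0$ and $n_1$, the Borel set

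$$\mathcal A=\{\gamma:G_n(\gamma)\ge c\text{ for all }n\ge n_1\}$$

is not meagre. Borel sets have the Baire property [see Kechris (1995)]. There is therefore a nonempty open set $\mathcal U$ for which $\mathcal U\setminus\mathcal A$ is meagre.

Take a countable set of rotations containing a dense subset of every $SO(M)$. Each acts on $\mathcal F$ as a homeomorphism. By Baire's theorem we can choose $\gamma^0\in\mathcal U$ so that none of these rotations carries $\gamma^0$ into $\mathcal U\setminus\mathcal A$.

On $SO(M)$ the law of the sample is continuous in total variation, so $G_n(\gamma^0U)$ is continuous in $U$. Consequently, for every $M$ and every $U\in SO(M)$,

$$G_n(\gamma^0U)\ge c\qquad\text{whenever }\gamma^0U\in\mathcal U\text{ and }n\ge n_1. \tag{17}$$

Choose $\nu$ and $\alpha>0$ so that $\mathcal U$ contains every frame with $\max_{j\le\nu}\|\gamma_j-\gamma_j^0\|\le2\alpha$. Apply Lemma 6 with any $N\ge\max(k,\nu)$ and with $\rho=\alpha^2/(2\nu)$. Let $\mathbf e_j$ be the coordinate vectors. By Markov's inequality,

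$$\Pr\Big(\max_{j\le\nu}\|U'\mathbf e_j-\mathbf e_j\|\le\alpha\Big)\ge\tfrac12 .$$

The orthonormal $\nu$-tuples in $\mathbb R^{2N}$ lie in the unit ball of the norm $\max_j\|\cdot\|$ on $\mathbb R^{2N\nu}$. By comparison of volumes, they are covered by at most $(1+2/\alpha)^{2N\nu}$ balls of radius $\alpha$ centred at such tuples. These balls all have the same uniform measure, so

$$\Pr\Big(\max_{j\le\nu}\|U_0\mathbf e_j-\mathbf e_j\|\le\alpha\Big)\ge(1+2/\alpha)^{-2N\nu}.$$

The two events are independent, and together they imply that $\gamma^0U'U_0\in\mathcal U$. From (17) and Lemma 6(iii), for $n\ge n_1$,

$$\tfrac12c\,(1+2/\alpha)^{-2N\nu}+\min\Big(0,\inf_{\mathcal F}G_n\Big)\le C(T_N^2/\rho+n^{-1}).$$

Let $n\to\infty$ and use the safety of the estimator. We obtain $T_N\ge c'(1+2/\alpha)^{-N\nu}$ for all large $N$, with $c'>0$ independent of $N$. This implies (1), and Theorem 2 is proved. □

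## 7. How much can safely be gained?

We now prove Theorem 3.

### 7.1. *The upper bound*

Choose $\gamma^0$ so that its first $p$ members span $\mathcal E$. Apply Lemma 6 with $N=\lfloor p/2\rfloor$ and $\rho=s/(2m)$.

For $i\in J$, the $i$th member of $\gamma^0U'U_0$ is within distance $\|U'U_0\mathbf e_i-U_0\mathbf e_i\|$ of $\mathcal E$. By Markov's inequality, the frame lies in $\mathcal F(\mathcal E,s)$ with probability at least $\frac12$. For a safe estimator, Lemma 6(iii) therefore bounds the left side of (4) by a constant multiple of $T_N^2/s$.

### 7.2. *A smoothing correction*

By (1), we may fix $\theta\le\frac12$ with $T_N\ge\theta^N$ for all $N$. Let $\delta$ be as in Section 5.2, and suppose that $s\le\delta/16$. Let $\Pi$ be the projection on $\mathcal E$, and put

$$\Pi_{ij}=(\gamma_i,\Pi\gamma_j),\qquad q=\sum_{i\in J}(1-\Pi_{ii}),$$

so that $\mathcal F(\mathcal E,s)=\{q\le s\}$. Define

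$$\lambda_*=\lambda_{40p},\qquad \beta_j=\frac{\lambda_j\lambda_*}{\lambda_j+\lambda_*},\qquad \beta=\sum_{j\notin J}\beta_j .$$

Since $m\le p$,

$$\tfrac12(39p\lambda_*+T_{40p})\le\beta\le1. \tag{18}$$

Take two smooth nonincreasing functions on $[0,\infty)$. The first, $\chi_1$, is positive, equals 1 on $[0,1]$, and satisfies $\chi_1(x)\le2/x$ and $x|\chi_1'(x)|\le\chi_1(x)$. It can be constructed in the same way as $\omega$. The second, $\chi_2$, equals 1 on $[0,\frac1{16}]$ and vanishes on $[\frac18,\infty)$. Set

$$\chi(q)=\frac\beta{8s}\,\chi_1(q/s)^{p+1}\chi_2(q/\delta),\qquad F_{ij}=\chi(q)\,\beta_j\,\Pi_{ij}.$$

The corresponding correction moves the estimated eigenfunctions towards $\mathcal E$. With $\lambda_*$ and $\beta$ held at their true values, it is

$$b_{\mathcal E}=\eta^2\chi(q)\operatorname{ad}^2\big[(I-P)\lambda_*(\Gamma+\lambda_*I)^{-1}\Pi\,(\Gamma^{-1}P)\big].$$

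It is regular by the argument of Lemma 4, with $\Pi$ in place of $K$.

We have

$$L_{ij}\Pi_{ij}=\Pi_{jj}-\Pi_{ii},\qquad L_{ij}q=-2\Pi_{ij},\qquad \sum_{i,j}\Pi_{ij}^2\le q,\qquad \sum_j\beta_j\Pi_{jj}\le p\lambda_* .$$

On the support of $\chi$, each $\Pi_{ii}$ with $i\in J$ is at least $\frac12$. Hence

$$-\operatorname{div}F\ge m\chi\,(\beta/2-p\lambda_*)-2\lambda_*q|\chi'| .$$

The factor $\chi_2(q/\delta)$ varies only where $\delta/16\le q\le\delta/8$, and there $\chi_1(q/s)\le32s/\delta$. Thus

$$q|\chi'|\le(p+1)\chi+C(32s/\delta)^p\,\mathbf 1\{q\le\delta/8\}.$$

Since $p\ge2$, (18) gives $(3p+2)\lambda_*\le\beta/4$. It follows that

$$-\operatorname{div}F\ge\chi\beta/4-C(32s/\delta)^p\,\mathbf 1\{q\le\delta/8\}.$$

Also $\sum F_{ij}^2/\lambda_j^2\le\chi^2q\le\chi\beta/4$. By (9), with $C_1$ independent of $\mathcal E$ and $s$,

$$g(b_{\mathcal E})\ge\eta^2\big[\chi\beta/4-C_1(32s/\delta)^p\,\mathbf 1\{q\le\delta/8\}\big]. \tag{19}$$

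### 7.3. *Covering the loss*

Choose a net of mesh $\delta^{1/2}/2$ in the unit sphere of $\mathcal E$, with at most $(5\delta^{-1/2})^p$ points. Let $\bar b_\ell$ and $\bar V$ be the averages of $b_{\theta,\ell}$ and $V_\theta$ as $e$ runs through the net. Then $\bar V>0$ everywhere.

If $q\le\delta/8$, then $\|\Pi\gamma_k\|^2\ge1-\delta/8$. Some $e$ in the net therefore has $(e,\gamma_k)^2\ge(1-\delta/8)^3\ge1-\delta/2$. For this $e$, $\kappa(y_N)=1$ for all $N\ge k$. Hence

$$\bar V\ge(\delta^{1/2}/5)^p\sum_{N\ge k}d_N^2\tau_N^2\qquad\text{on }\{q\le\delta/8\}.$$

We can thus choose $s_0\le\delta/16$, independently of $\mathcal E$, so that for $s\le s_0$ the term subtracted inside the brackets in (19) is at most $c_0\bar V/2$.

Use the correction $\frac12(b_{\mathcal E}+\bar b_\ell)$, with $\ell=\ell_n\to\infty$ sufficiently slowly. By (8), (19) and Lemmas 1 and 3, uniformly in $\gamma$,

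$$G_n\ge\tfrac12\eta^2\big(\chi\beta/4+c_0\bar V/2\big)-o(1).$$

The estimator is therefore safe, and $G>0$ everywhere. On $\mathcal F(\mathcal E,s)$, (18) gives

$$\chi\beta/4=\beta^2/(32s)\ge T_{40p}^2/(128s).$$

This proves (4) and completes the proof of Theorem 3. □

## 8. Some examples

Assumptions 1 and 2 remain in force.

*Polynomial decay.* Suppose that $\lambda_j\asymp j^{-a}$ with $a>1$. Brownian motion has $a=2$. Condition (1) holds, so the estimator of Theorem 1 improves on PCA at second order for every frame, including those for which (3) fails. For $p\ge2k$ and $s\le s_0$, the largest gain that can safely be guaranteed on $\mathcal F(\mathcal E,s)$ is of exact order $p^{2-2a}/s$.

*Bounded roughness.* With the same eigenvalues, consider the frames whose target eigenfunctions are periodic on $[0,1]$ and satisfy $\int\gamma_i''^2\le R_0$. The other eigenfunctions are unrestricted. For odd $p$, let $\mathcal E$ be spanned by the first $p$ Fourier functions. These frames then lie in $\mathcal F(\mathcal E,s)$ with $s=mR_0/(\pi p)^4$.

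For large $p$, Theorem 3 gives a gain of at least a constant multiple of $p^{6-2a}/R_0$. If $1<a<3$, this exceeds any prescribed number once $p$ is large enough. So, with the spectrum known, smoothing can be worth arbitrarily many additional curves throughout the roughness class, while remaining safe and strictly advantageous at every other frame.

*The boundary.* Condition (1) holds if $\lambda_j\asymp\exp(-cj)$, however large $c$ may be. It fails if $j^{-1}\log\lambda_j\to-\infty$.

It also fails for the covariance $\exp\{-(s-t)^2/2\}$ on a bounded interval. Truncating the power series of $\exp(st)$ after $N$ terms shows that $T_N\le C^N/N!$. With these eigenvalues, suppose that a method has $G>0$ throughout an open set of frames. By Theorem 2 it is not safe: for some $c>0$ and infinitely many $n$, there is a frame at which its risk exceeds that of PCA by at least $cn^{-2}$.

We have made no attempt to optimize the constants, and the gain guaranteed by the proof of Theorem 1 is numerically very small. Finding a version suited to moderate sample sizes remains open.
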